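# Worst-case Limits of Policy Iteration with Accurate, Correctly Ordered Estimates

Claude

*Autonomous unpublished manuscript*

***Abstract*—Yang, Hu and Spanos learn HVAC control policies from simulated performance gradients and suggest that estimates which order the actions correctly are good enough. This paper asks how many policy evaluations *any* method needs in the worst case when action values and their differences carry a relative error of at most $\delta\in(0,1)$, so that the order is always correct. We consider Markov decision processes (MDPs) with $n$ states and $m\ge2$ actions. *First*, with $T$ stages of $n$ states each, exactly $T$ evaluations are needed to guarantee an optimal policy. *Second*, in discounted MDPs, $n(m-1)$ evaluations are needed for certainty, and about $n\ln m$ (for large $m$) for constant success probability. This holds however small $\delta$ is, although $n+1$ exact evaluations suffice. *Third*, our bound on the success probability is attained exactly when the discount factor is at most $1/5$ and $\delta\le1/10$. It is attained within $2n$ evaluations at every discount factor when $\delta$ is polynomially small in $n$ and the effective horizon. We also bound the cost of approximate optimality. The hard instances are general MDPs, not thermal models.**

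***Index Terms*—Markov decision process (MDP), policy iteration, inexact evaluation, ordinal optimization, lower bounds.**

## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $n$, $m$ | Number of states (per stage) and of actions per state |
| $N$ | $n(m-1)$ |
| $T$ | Number of stages |
| $\gamma$, $h$ | Discount factor and effective horizon $1/(1-\gamma)$ |
| $\sigma$, $\pi$ | A randomized and a deterministic policy |
| $V^\sigma$, $Q^\sigma$ | State values and action values of $\sigma$ |
| $\delta$ | Relative error of an evaluation |
| $\varepsilon$ | Target optimality gap |
| $q$ | Number of evaluations |

## I. INTRODUCTION

Simulation-based control of heating, ventilation and air-conditioning (HVAC) systems spends most of its effort on evaluating policies. The gradient-based policy iteration (GBPI) of Yang, Hu and Spanos [1] uses up to 5000 sample paths per iteration. Its convergence theorem asks for sufficiently accurate gradients. Remark 1 of [1] adds, in the spirit of ordinal optimization [2], that it should be enough to order the actions correctly.

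We grant both properties and ask how far the number of iterations could be reduced by any other step-size or update rule.

### A. Literature

The related results fall into three groups.

*i) Upper bounds.* Improving on [3], [4], Scherrer [5, Theorem 3] proved that Howard's policy iteration reaches an optimal policy within $N\lceil h\ln h\rceil$ iterations. This method uses only the order of the action values. Graur, Sidford and Tu [6] use randomization to speed up the exact solution of a known discounted MDP.

*ii) Lower bounds for particular rules.* The linear dependence on $N$ is necessary for Howard's rule [7, Ch. 6.4]. Exponential bounds are known for several rules when the discount factor is not fixed [8]–[10]. These results do not constrain other methods that receive the same information.

*iii) Lower bounds for all methods.* These have been studied for unique sink orientations, which abstract the improvement directions of an MDP. They include an almost quadratic bound [11], a recent superpolynomial bound [12], and an exact bound for two-dimensional grids [13]. However, an abstract orientation need not come from an MDP. Weber and Widmer [14] discuss this obstacle and prove a logarithmic bound for a realizable class. The abstract model also excludes randomized policies and numerical estimates, and GBPI uses both.

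### B. Our Contributions

We prove lower bounds on actual MDPs for all methods, including those that use randomized policies, numerical estimates and the transition probabilities.

*First*, we find the exact minimax success probability for finite-horizon MDPs, the model class of [1] (Theorem 1).

*Second*, we bound the success probability for discounted MDPs and show that the bound is exact, or within $2n$ evaluations of exact, in the ranges stated in the abstract (Theorem 2). It follows that no deterministic method beats Howard's in the worst case when $\gamma\le0.4$.

*Third*, we extend the lower bounds to $\varepsilon$-optimal policies. For discounted MDPs we match them up to constant factors when $\delta$ and $\varepsilon$ are small (Theorem 3).

We know of no earlier lower bounds of this kind. The main new device is a family of costs whose digits are revealed gradually, so that no choice of policy can expose a small cost by cancelling the large ones.

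Several ingredients are borrowed. Discarding one candidate per query is the adversary of [13]. Action elimination goes back to MacQueen [15], its use in iteration bounds to [3]–[5], and the randomized outer loop of our algorithm follows [6]. The determinant argument in Appendix B is standard in linear bandits [16].

Section II defines the model, Section III states the results, Section IV evaluates them numerically, and Section V concludes. The proofs are in the appendices.

## II. THE PROBLEM

### A. MDP

Each state has actions $1,\dots,m$, where $m\ge2$, and costs $c(s,a)\in[0,1]$. A transition may also lead to a cost-free terminal state, which is not counted. We study two classes.

*1) $T$-stage MDPs:* Each stage $t=0,\dots,T-1$ has its own $n$ states, and costs are not discounted.

*2) Discounted MDPs:* There are $n$ states, the discount factor is $\gamma\in(0,1)$, and policies are stationary.

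Let $J(\sigma)$ be the expected total cost from a uniformly drawn initial state, and let $J^*$ be its minimum. A policy is *$\varepsilon$-optimal* if $J(\sigma)\le J^*+\varepsilon$, and *optimal* if $J(\sigma)=J^*$.

### B. Inexact Evaluation

A *$\delta$-evaluation* of $\sigma$ is any table $\tilde Q$ such that, for all $s,a,b$,

$$
\begin{aligned}
|\tilde Q(s,a)-Q^\sigma(s,a)|&\le\delta\,Q^\sigma(s,a),\\
\big|[\tilde Q(s,a)-\tilde Q(s,b)]-[Q^\sigma(s,a)-Q^\sigma(s,b)]\big|&\le\delta\,|Q^\sigma(s,a)-Q^\sigma(s,b)|.
\end{aligned}\tag{1}
$$

For $\delta<1$, such a table orders the actions of every state correctly, including ties.

The gradient in [1] is $d^\sigma(s)\sum_b\sigma(s,b)[Q^\sigma(s,a)-Q^\sigma(s,b)]$, where $d^\sigma$ is the state distribution. Given $d^\sigma$, a $\delta$-evaluation therefore yields each state's block of the gradient with relative error at most $2\delta$ in the maximum norm.

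A *method* adaptively submits at most $q$ policies, receives a $\delta$-evaluation of each, and outputs a policy. It may randomize, and its computation is unrestricted. Let $p^*(q)$ be the supremum of the probabilities of an optimal output that a method can guarantee for all MDPs in the class and all replies satisfying (1).

Our lower bounds hold even if the transition probabilities are disclosed. Our algorithms do not need them.

## III. LIMITS OF POLICY ITERATION

### A. Finite Horizon

***Theorem* 1.** *For $T$-stage MDPs and every $\delta\in(0,1)$,*

$$p^*(q)=\Pr\big(\mathrm{Bin}(T,\,1-m^{-n})\le q\big).$$

*For a deterministic method, $T$ evaluations are necessary and sufficient.*

The upper bound uses only the order of the actions. Thus additional numerical accuracy has no worst-case value for finding an optimal policy.

### B. Discounted Cost

Let $X$ be a sum of $N$ independent Bernoulli variables, with $n$ variables of mean $1/k$ for each $k=2,\dots,m$. Then

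$$\operatorname{Var}X\le\mathbb EX=n\sum_{k=2}^m\frac1k\le n\ln m,$$

and $X/(n\ln m)\to1$ in probability as $m\to\infty$. Define $\delta_0=(2^{16}nh^6)^{-4}$. We have not optimized this threshold.

***Theorem* 2.** *For discounted MDPs the following hold.*

*(a) For all $\gamma,\delta\in(0,1)$, we have $p^*(q)\le\Pr(X\le q)$. In particular, a deterministic method needs at least $N$ evaluations.*

*(b) If $\gamma\le1/5$ and $0<\delta\le1/10$, then $p^*(q)=\Pr(X\le q)$.*

*(c) For every $\gamma\in(0,1)$ and $0<\delta\le\delta_0$, we have $p^*(q+2n)\ge\Pr(X\le q)$, and $N+2n$ evaluations suffice deterministically.*

**Remark 1.** Howard's method uses one evaluation per iteration, and $\lceil h\ln h\rceil=1$ for $\gamma\le0.4$. By [5] and part (a), it is then exactly optimal among deterministic methods, for every $\delta\in(0,1)$. For any fixed $\gamma$ it is optimal among them up to a constant factor.

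**Remark 2.** At $\delta=0$, only $n+1$ evaluations are needed. The advantage tables $Q^\pi(s,a)-Q^\pi(s,\pi(s))$ all lie in the affine space

$$\big\{\,c(s,a)+\gamma P(\cdot|s,a)V-V(s):V\in\mathbb R^n\,\big\}.$$

The table of $\pi$ is the only member that vanishes at every pair $(s,\pi(s))$. Run Howard's method, but evaluate $\pi$ only if the affine hull of the earlier tables contains no such member. Each evaluation after the first raises the dimension of the hull, which is at most $n$. Hence the complexity jumps from at most $n+1$ to at least $n(m-1)$ as soon as any relative error is allowed.

### C. Approximate Optimality

Define

$$(\bar n,C)=\begin{cases}\big(n,\ 40n^2m^4/(\gamma\delta)\big)&\text{for discounted MDPs},\\ \big(nT,\ 20n^2m^4T^3/\delta\big)&\text{for $T$-stage MDPs}.\end{cases}\tag{2}$$

***Theorem* 3.** *Let $\delta,\varepsilon\in(0,1)$, $B=1+\lceil10\bar nmC\rceil$ and $L=\lfloor\log_B(1/\varepsilon)\rfloor-1$.*

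*(a) To guarantee an $\varepsilon$-optimal policy with probability $2/3$, a method needs at least $\frac12\min\{T,L\}$ evaluations for $T$-stage MDPs, and at least $\frac12\min\{n\lfloor\log_2m\rfloor,L\}$ for discounted MDPs. For discounted MDPs, a deterministic method needs at least $\min\{N,L\}$.*

*(b) For discounted MDPs, suppose that $\delta\le\min\{\delta_0,\gamma/m\}$ and $\varepsilon\le\delta^n$. Then the randomized and deterministic complexities are, respectively,*

$$\Theta\Big(\min\Big\{n\log m,\ \frac{\log(1/\varepsilon)}{\log(1/\delta)}\Big\}\Big)\quad\text{and}\quad\Theta\Big(\min\Big\{nm,\ \frac{\log(1/\varepsilon)}{\log(1/\delta)}\Big\}\Big),$$

*with absolute constants.*

### D. The Algorithm

Theorem 2(c) and the upper bounds of Theorem 3(b) come from **Algorithm 1**. It maintains a set $\mathcal U$ of surviving state-action pairs. A policy is *in* $\mathcal U$ if it uses only these pairs. For an evaluated policy $\pi$ and any table $y$, write

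$$\tilde A^\pi(s,a)=\tilde Q(s,a)-\tilde Q(s,\pi(s)),\qquad R(y)=\max_s\Big|\min_{a:(s,a)\in\mathcal U}y(s,a)\Big|.$$

Each round evaluates one random policy and then runs policy iteration from it. The inner iterations are reconstructed from stored replies whenever possible, as a robust version of Remark 2.

---

**Algorithm 1** Elimination with Reused Evaluations

**Initialization:** $\mathcal U$ contains all pairs, and the list $x_1,x_2,\dots$ is empty. Set $\tau=6\sqrt{n\delta}$ and $I=\lceil h\ln(1/\delta)\rceil$.

**Each round:**

1. Draw $\pi$ uniformly in $\mathcal U$, evaluate it, and set $\rho=R(\tilde A^\pi)$. If $\rho=0$, return $\pi$.
2. Delete the pairs with $\tilde A^\pi>6h\rho$. Set $S=96\sqrt n\,h^2\rho$ and $\pi_0=\pi$.
3. For $j=0,\dots,I$:
   - Search for $\alpha$ with $\|\alpha\|_2^2\le2/\delta$ such that $y_j=\tilde A^\pi+S\sum_i\alpha_ix_i$ satisfies $|y_j(s,\pi_j(s))|\le\tau S$ for all $s$.
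   - If there is none, evaluate $\pi_j$, set $y_j=\tilde A^{\pi_j}$, and append $(\tilde A^{\pi_j}-\tilde A^\pi)/S$ to the list.
   - Let $\pi_{j+1}$ minimize $y_j$ over $\mathcal U$ in each state.
4. Delete the pairs with $y_I>28h^3\tau S$.

**Output:** After the last round, a fresh uniform policy in $\mathcal U$.

---

The deterministic version replaces each draw by an arbitrary choice.

## IV. CASE STUDIES

This section evaluates the formulas at the action counts used in [1], with an illustrative $n=1000$. No simulation is involved.

*Finite horizon:* For $T=48$, as in [1], no method can guarantee an optimal policy within 47 evaluations with probability above $48m^{-n}$.

*Discounted cost:* Table I compares Remark 2 with Theorem 2.

TABLE I. WORST-CASE NUMBER OF EVALUATIONS

| $m$ | Exact replies (upper bound) | Randomized threshold $\mathbb EX$ | Deterministic lower bound $N$ |
|---|---|---|---|
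| 25 | 1001 | 2816 | 24000 |
| 81 | 1001 | 3978 | 80000 |

These figures do not conflict with the roughly ten iterations reported in [1], which concern an approximate solution of one instance.

## V. CONCLUSION

Correctly ordered estimates suffice to find an optimal policy. However, no positive relative error tolerance brings the deterministic worst case below $T$ evaluations for $T$ stages, or below $n(m-1)$ with discounting. In the ranges of Theorem 2(b) and (c), randomization reduces the latter to about $n\ln m$ for large $m$, and no further.

The hard instances use costs of very different magnitudes, and Theorem 3 quantifies this dependence. Better guarantees for HVAC control must use more than (1), for example the structure of the thermal model. The additive gap of $2n$ remains open, as does the complexity for constant $\delta$ with $\gamma$ close to 1.

## APPENDIX A
## PROOFS OF THE LOWER BOUNDS

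### 1) Transitions

In the discounted case, action $a$ leads to a uniformly drawn state with probability $a/(4m)$ and terminates otherwise. Put $\mu_a=\gamma a/(4m)$. Then

$$Q^\sigma(s,a)=c(s,a)+\mu_aJ(\sigma),\qquad J(\sigma)=\frac{\sum_{s,a}\sigma(s,a)c(s,a)}{n-\sum_{s,a}\sigma(s,a)\mu_a}.\tag{3}$$

The coefficient of $c(s,a)$ in $J(\sigma)$ lies between $\sigma(s,a)/n$ and $4/3$.

In the $T$-stage case, action $a$ leads to a uniformly drawn state of the next stage with probability $\mu_a=1-a/(2mT)$ and terminates otherwise. For a state $s$ of stage $t$,

$$Q^\sigma(s,a)=c(s,a)+\mu_aD_{t+1},\tag{4}$$

where $D_t$ is the mean of $V^\sigma$ over stage $t$ and $D_T=0$. Since $(1-1/(2T))^T\ge1/2$, the cost of a pair $(s',a')$ at stage $t$ or later has coefficient at least $\sigma(s',a')/(2n)$ in $D_t$.

### 2) Costs

All pairs start *live*. At each *level* $\ell=1,\dots,K$, some live pairs are *killed*, and every state keeps at least one. We use three schedules, each of which may be stopped early. In each, $p_\ell$ is the probability that level $\ell$ kills a pair of a given deterministic policy made of live pairs.

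- **S1** ($T$-stage, $K\le T$). Level $\ell$ keeps one uniformly drawn action in each state of stage $T-\ell$, independently across states. Here $p_\ell=1-m^{-n}$.
- **S2** (discounted, $K\le N$). The states are treated in turn. Each level kills one of the $k$ live actions of the current state, uniformly, until one is left. Here $p_\ell=1/k$.
- **S3** (discounted, $K\le n\lfloor\log_2m\rfloor$). This is like S2, but each level keeps a uniform subset of $\lfloor k/2\rfloor$ live actions. Here $p_\ell\ge1/2$.

In all three, $p_\ell$ does not depend on the policy or on the earlier outcomes.

Fix an integer $B>C+1$. Draw independent digits $\xi_i(s,a)$ uniformly from $\{1,\dots,B-1\}$. A pair killed at level $j$ has cost

$$c(s,a)=\sum_{i=j}^K\xi_i(s,a)B^{-i},$$

and a pair that is never killed has cost zero. Thus $J^*=0$.

Let $c^\ell$ retain only the terms with $i\le\ell$. It depends only on the first $\ell$ levels, and $0\le c-c^\ell\le B^{-\ell}$. Write $Q^\sigma[c^\ell]$ for the action values under these truncated costs. The *modal policy* of $\sigma$ takes the first most likely action in each state. Each of its actions has probability at least $1/m$ under $\sigma$.

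***Lemma* 1.** *Fix the pairs killed at levels up to $\ell$ and the digits of levels below $\ell$. In the $T$-stage case, assume schedule S1. Fix a policy $\sigma$ whose modal policy uses a pair killed by level $\ell$. With probability at least $1-C/(B-1)$ over the digits of level $\ell$, the table $Q^\sigma[c^\ell]$ is a $\delta$-evaluation of $\sigma$, whatever happens at later levels.*

*Proof.* Condition (1) concerns at most $\bar nm^2$ linear forms $F$ of the costs: the values $Q^\sigma(s,a)$ and the differences for $a\ne b$. Put

$$(W,\kappa)=\Big(2,\frac{\gamma}{4nm^2}\Big)\ \text{ (discounted)},\qquad (W,\kappa)=\Big(T,\frac1{4nm^2T}\Big)\ \text{ ($T$-stage)}.$$

Each value is a nonnegative combination of costs with total weight at most $W$. Therefore $|F(c)-F(c^\ell)|\le WB^{-\ell}$ for values and differences alike, and $F$ satisfies (1) whenever

$$|F(c^\ell)|\ge2WB^{-\ell}/\delta.\tag{5}$$

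Call $F$ *covered* if some pair killed by level $\ell$ has a coefficient of magnitude at least $\kappa$ in $F$. There are three cases.

*i) $F$ involves a killed action at $s$.* By (3) or (4), the coefficient of that action has magnitude at least $1-\frac14\cdot\frac43$. So $F$ is covered.

*ii) $F$ involves only live actions, and the MDP is discounted or $s$ precedes stage $T-\ell$.* Consider a killed pair of the modal policy. In the $T$-stage case it lies at a later stage than $s$. Its coefficient in $F$ is $\mu_a$ or $\mu_a-\mu_b$ times its coefficient in $J(\sigma)$ or $D_{t+1}$. The magnitude is at least $\frac\gamma{4m}\cdot\frac1{nm}$ or $\frac1{2mT}\cdot\frac1{2nm}$, respectively. So $F$ is covered.

*iii) $F$ is the value of the only live action at a stage $t\ge T-\ell$.* This action has cost zero. Hence $F$ is a nonnegative combination of later costs, each of which is zero or belongs to a pair killed before level $\ell$. Each such cost satisfies $c-c^\ell\le c/B\le\delta c$. So $F$ always satisfies (1).

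Now let $F$ be covered. Condition on all digits of level $\ell$ except that of the covering pair. Then (5) fails only if this digit lies in an interval of length at most $4W/(\kappa\delta)$, which contains at most $5W/(\kappa\delta)$ integers. A union bound gives a failure probability of at most

$$\frac{5W\bar nm^2}{\kappa\delta(B-1)}=\frac C{B-1}.\qquad\square$$

### 3) Counting Evaluations

***Lemma* 2.** *Fix a schedule, and let $Z$ be a sum of independent Bernoulli variables with means $p_1,\dots,p_K$. For every method with $q$ evaluations, there are an instance and replies satisfying (1) such that the output $\sigma$ obeys*

$$\Pr\Big(J(\sigma)<\frac{B^{-K}}{2nm}\Big)\le\Pr(Z\le q)+\frac{KC}{B-1}.$$

*Proof.* We may assume that exactly $q$ policies are submitted. Treat the output as policy number $q+1$. Draw the instance at random and expose its levels one at a time, as follows.

When a policy $\sigma$ arrives, form a *probe*: take its modal policy and replace each action already killed by the first live action of that state. Expose further levels until one kills a pair of the probe, which we call a *hit*, or until no levels remain. Reply with $Q^\sigma[c^\ell]$, where $\ell$ is the last exposed level. After processing the output, expose any remaining levels against arbitrary live probes.

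After a hit, the modal policy of $\sigma$ uses a killed pair. Either it did so on arrival, or it equals the probe.

The probe facing level $\ell$ is determined by the method's random seed and the earlier levels. Given these, it is hit with probability $p_\ell$. The total number of hits is therefore distributed as $Z$. If there are more than $q$ hits, the probe of the output is hit. The output then gives probability at least $1/m$ to an action of cost at least $B^{-K}$. The coefficient bounds following (3) and (4) give $J(\sigma)\ge B^{-K}/(2nm)$.

It remains to check the replies. A reply without a hit has $\ell=K$ and is exact. For a reply after a hit at level $\ell$, neither the policy nor the hit depends on the digits of that level, so Lemma 1 applies. There is at most one such reply per level. Hence all replies satisfy (1), except with probability at most $KC/(B-1)$.

Replace the first invalid reply, and all later ones, by exact values. The replies now always satisfy (1), and the outcome changes only on the exceptional event. This proves the bound on average over the instances, and hence for one of them. □

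*Lower bounds in Theorems 1 and 2.* Apply Lemma 2 to S1 with $K=T$ and to S2 with $K=N$. Then $Z$ is distributed as $\mathrm{Bin}(T,1-m^{-n})$ and as $X$, respectively. Letting $B\to\infty$ gives $p^*(q)\le\Pr(Z\le q)$. This is less than 1 for $q<K$, which gives the deterministic lower bounds. □

*Proof of Theorem 3(a).* Assume $L\ge1$, since otherwise there is nothing to prove. For $K\le L$,

$$B^{-K}/(2nm)>B^{-K-1}\ge\varepsilon.$$

Use S1 with $K=\min\{T,L\}$, or S3 with $K=\min\{n\lfloor\log_2m\rfloor,L\}$. In both cases $p_\ell\ge1/2$ and $KC/(B-1)\le1/10$. If $q<K/2$, Lemma 2 bounds the success probability by $1/2+1/10<2/3$.

Now consider a deterministic method for discounted MDPs with $q<\min\{N,L\}$. Take $K=q+1$ and build the instance adaptively. When policy number $\ell$ arrives, some state still has two live actions, because $\ell\le N$. Kill the modal action of that state if it is live, and any live action of that state otherwise. The modal policy now uses a killed pair.

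By Lemma 1, some choice of the digits of level $\ell$ makes $Q^\sigma[c^\ell]$ valid for all continuations. Fix these digits and give this reply. The output is policy number $K$, so its cost exceeds $\varepsilon$. □

## APPENDIX B
## PROOFS OF THE UPPER BOUNDS

### 1) Finite Horizon

Draw a uniform deterministic policy. After each evaluation, find the last stage at which the policy is not greedy, and make it greedy at that stage only. Stop if there is no such stage.

By backward induction, the selected stage is the last one containing a non-optimal action, and the update makes it optimal. Each stage of the initial policy is optimal with probability at least $m^{-n}$, independently of the others. The number of repairs is thus stochastically at most $\mathrm{Bin}(T,1-m^{-n})$. It is at most $T$ from any initial policy. This completes Theorem 1. □

### 2) Preliminaries for Discounted MDPs

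Norms without a subscript are maximum norms. Define

$$(MV)(s,a)=\gamma P(\cdot|s,a)V-V(s),\qquad A_V=c+MV,$$

so that $\|MV\|\le2\|V\|$. Write $A^\pi=A_{V^\pi}$, and let $g=A_{V^*}\ge0$ be the table of *gaps*. By (1), $|\tilde A^\pi-A^\pi|\le\delta|A^\pi|$ entrywise. Put

$$e(\pi)=\|V^\pi-V^*\|,\qquad G(\pi)=\max_sg(s,\pi(s)).$$

For every $V$,

$$V^\pi-V=(\mathrm{Id}-\gamma P_\pi)^{-1}\big(A_V(s,\pi(s))\big)_s,\tag{6}$$

and the inverse is nonnegative with norm at most $h$. Consequently,

$$e(\pi)\le hG(\pi),\qquad\|A_V-A^\pi\|\le2h\max_s|A_V(s,\pi(s))|.\tag{7}$$

Suppose that $\mathcal U$ contains all zero-gap pairs. The Bellman operator $\mathcal T$ restricted to $\mathcal U$ is then a monotone $\gamma$-contraction with fixed point $V^*$. For $\pi$ in $\mathcal U$ we have $V^*\le\mathcal TV^\pi\le V^\pi$ and $R(A^\pi)=\|V^\pi-\mathcal TV^\pi\|$. Hence

$$R(A^\pi)\le e(\pi)\le hR(A^\pi),\qquad|R(\tilde A^\pi)-R(A^\pi)|\le\delta R(A^\pi).\tag{8}$$

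In particular, $R(\tilde A^\pi)=0$ exactly when $\pi$ is optimal.

***Lemma* 3.** *Suppose that each round draws $\pi$ uniformly in $\mathcal U$ and stops if $\pi$ is optimal. Otherwise it deletes every pair with $g\ge G(\pi)$, possibly some others, and no zero-gap pair. Then the number of non-optimal draws is stochastically at most $X$. With arbitrary choices in place of draws, it is at most $N$.*

*Proof.* Each non-optimal choice deletes one of at most $N$ positive-gap pairs. This proves the last claim.

Suppose that state $s$ has $k_s$ surviving actions. Let $X(\mathcal U)$ be a sum of independent Bernoulli variables with means $1/2,\dots,1/k_s$ for each $s$. It is stochastically increasing in $\mathcal U$. We show by induction on $|\mathcal U|$ that, after any history, it dominates the number of remaining non-optimal draws.

Fix an optimal deterministic policy. Scan the surviving pairs outside it in order of non-increasing gap, and stop at the first pair used by $\pi$. Given that the scan reaches $(s,a)$, it stops there with probability $1/k$, where $k$ counts the surviving actions of $s$ not yet passed. The stopping point is therefore distributed as the first success in a sequence of independent trials whose sum is $X(\mathcal U)$.

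If the scan never stops, or stops at a zero gap, then $\pi$ is optimal. Otherwise it stops at a pair of gap $G(\pi)$, and the round deletes this pair and all earlier ones. By induction and monotonicity, the number of later non-optimal draws is dominated by the sum of the trials after the first success. Adding one proves the claim. □

### 3) Proof of Theorem 2(b)

In each round, draw and evaluate $\pi$, and set $\rho=R(\tilde A^\pi)$. Stop if $\rho=0$. Otherwise delete the pairs with

$$\tilde g(s,a):=\tilde Q(s,a)-\min_{b:(s,b)\in\mathcal U}\tilde Q(s,b)>0.4\rho.$$

Write $e=e(\pi)$. Since $0\le Q^\pi-Q^*\le\gamma e$, the exact counterpart of $\tilde g$ is within $0.2e$ of $g$. By (1), $\tilde g$ has relative error at most $0.1$. By (7) and (8), $G(\pi)\ge0.8e$ and $0.72e\le\rho\le1.1e$.

A zero-gap pair thus has $\tilde g\le0.22e<0.4\rho$. A pair with $g\ge G(\pi)$ has $\tilde g\ge0.54e>0.4\rho$. So Lemma 3 applies. Run $q$ rounds and, if none stops, output the next draw. This succeeds with probability at least $\Pr(X\le q)$. □

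### 4) Analysis of Algorithm 1

***Lemma* 4.** *Let $0<\delta\le\delta_0$. Algorithm 1 never deletes a zero-gap pair. A round that does not return leaves only pairs with $g\le\delta^{1/4}G(\pi)$. Step 3 makes fewer than $2n$ evaluations over the whole run.*

*Proof.* Assume inductively that all zero-gap pairs are present when the round starts.

*Scale of the round.* By (7) and (8),

$$e(\pi)\le2h\rho,\qquad\rho\le2hG(\pi),\qquad\|A^\pi-g\|\le4h\rho.$$

A pair deleted in Step 2 has $A^\pi>4h\rho$, so its gap is positive. A surviving pair has $A^\pi\le12h\rho$, so its gap is at most $16h\rho$. The policy $\pi$ itself survives this step.

Every policy $\pi'$ in $\mathcal U$ now satisfies $0\le V^{\pi'}-V^*\le16h^2\rho$, and $|A^{\pi'}|\le48h^2\rho$ on $\mathcal U$. Therefore

$$e(\pi')\le S,\qquad\|V^{\pi'}-V^\pi\|_2\le S,\qquad|\tilde A^{\pi'}-A^{\pi'}|\le\delta S/2\ \text{ on }\mathcal U.\tag{9}$$

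When $x_i$ is appended, associate with it the unobserved vector $v_i=(V^{\pi_j}-V^\pi)/S$. By (9), $\|v_i\|_2\le1$ and $|x_i-Mv_i|\le\delta$ on $\mathcal U$. The latter bound persists in later rounds because $\mathcal U$ only shrinks.

Suppose that the list has at most $2n$ entries and that $\|\alpha\|_2^2\le2/\delta$. Put $y=\tilde A^\pi+S\sum_i\alpha_ix_i$ and $V=V^\pi+S\sum_i\alpha_iv_i$. By the Cauchy–Schwarz inequality,

$$|y-A_V|\le\big(\delta/2+2\sqrt{n\delta}\big)S\le\tau S/2\quad\text{on }\mathcal U.\tag{10}$$

*Number of evaluations.* While the list has at most $2n$ entries, let

$$\Sigma=\delta^2\mathrm{Id}+\sum_iv_iv_i^\top,\qquad v=(V^{\pi_j}-V^\pi)/S.$$

Suppose that $v^\top\Sigma^{-1}v\le2/\delta$. Set $\alpha_i=v_i^\top\Sigma^{-1}v$ and $z=\delta\Sigma^{-1}v$. Then

$$v=\sum_i\alpha_iv_i+\delta z,\qquad\|\alpha\|_2^2+\|z\|_2^2=v^\top\Sigma^{-1}v\le2/\delta.$$

For the corresponding $V$, we get $\|A_V-A^{\pi_j}\|\le2\sqrt{2\delta}\,S\le\tau S/2$. Since $A^{\pi_j}$ vanishes on the pairs of $\pi_j$, (10) shows that the search succeeds.

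Every evaluation in Step 3 therefore multiplies $\det\Sigma$ by $1+v^\top\Sigma^{-1}v>2/\delta$. After $2n$ such evaluations we would have

$$4^n=\delta^{2n}(2/\delta)^{2n}<\det\Sigma\le(\operatorname{tr}\Sigma/n)^n\le3^n,$$

a contradiction. So the list never reaches $2n$ entries.

*Accuracy of the inner iterations.* Put $\eta=4h\tau S$. If the search succeeds, (10) gives $|A_V(s,\pi_j(s))|\le3\tau S/2$. Then (7) and (10) give $|y_j-A^{\pi_j}|\le\eta$ on $\mathcal U$. If the search fails, the same bound follows from (9).

Let $u=\mathcal TV^{\pi_j}-V^{\pi_j}\le0$. The choice of $\pi_{j+1}$ gives $A^{\pi_j}(s,\pi_{j+1}(s))\le u(s)+2\eta$. By (6) and $u\le0$,

$$V^{\pi_{j+1}}\le\mathcal TV^{\pi_j}+2h\eta,\qquad\text{so}\qquad e(\pi_{j+1})\le\gamma e(\pi_j)+2h\eta.$$

As $\gamma^I\le\delta$, we obtain $e(\pi_I)\le\delta S+2h^2\eta\le3h^2\eta$. Hence, on $\mathcal U$,

$$|y_I-g|\le\eta+2e(\pi_I)\le7h^2\eta=28h^3\tau S.$$

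Step 4 thus keeps every zero-gap pair, and every pair that it keeps satisfies

$$g\le56h^3\tau S=32256\,nh^5\sqrt\delta\,\rho\le2^{16}nh^6\sqrt\delta\,G(\pi)\le\delta^{1/4}G(\pi).\qquad\square$$

*Proof of Theorem 2(c).* By Lemma 4, Algorithm 1 meets the conditions of Lemma 3, and $q$ rounds use at most $q+2n$ evaluations. Lemma 3 gives both claims. □

*Proof of Theorem 3(b).* Let $\lambda=\log(1/\varepsilon)/\log(1/\delta)$, so that $\lambda\ge n$.

All gaps are at most $h$. By Lemma 4 and (7), after $r$ rounds every policy in $\mathcal U$ has

$$e(\pi)\le h^2\delta^{r/4}\le\delta^{(r-1)/4}.$$

Thus $\lceil4\lambda\rceil+1$ rounds suffice. So do $N$ rounds. By Markov's inequality, $\lfloor3n\ln m\rfloor$ random rounds suffice with probability at least $2/3$. The extra $2n$ evaluations are absorbed by the stated bounds.

For the lower bounds, the assumptions give $B\le\delta^{-8}$, so $L\ge\lambda/8-2$. Part (a) then proves the claim for $\lambda\ge32$.

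For $\lambda<32$, it suffices to show that one evaluation is necessary. Give one state a uniformly drawn zero-cost action and cost 1 for its other actions, and let all other costs be zero. Since $\varepsilon<1/(2n)$, an $\varepsilon$-optimal policy gives that action probability above $1/2$. Without an evaluation, this happens with probability at most $1/m\le1/2$. □
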